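# The Chvátal rank of matroidal knapsack polyhedra with bounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of rounds of Chvátal–Gomory cuts needed to describe the intersection of a matroid on $n$ elements with a knapsack whose weights are integers in $[0,\Delta]$. For $\Delta\le2$ one round suffices. For every fixed $\Delta\ge3$ the answer is $\Theta(\log\log n)$. The upper bound holds for all matroids and for any fixed number of constraints with bounded integer coefficients. The lower bound holds for the forests of a wheel, even if all matroid cuts and all knapsack cuts are given at the start.

## 1 Problem statement and definitions

Let $M$ be a matroid on a set $E$ of $n\ge4$ elements, and let $P_{\mathcal M}$ be the convex hull of the characteristic vectors $\chi^I$ of its independent sets. Let $A$ be an integer $m\times E$ matrix with entries in $[-\Delta,\Delta]$, where $\Delta\ge1$, and let $b\in\mathbb Z^m$. We write $\mathcal L$ for the family of independent sets with $A\chi^I\le b$, and put
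$$P_{\mathcal L}=\operatorname{conv}\{\chi^I:I\in\mathcal L\},\qquad P=\{x\in P_{\mathcal M}:Ax\le b\}.$$
The Matroidal Knapsack problem is the case of one non-negative row $a$. In that case $P_{\mathcal K}$ is the convex hull of all sets that fit the knapsack, and $P_{\mathcal L}\subseteq P_{\mathcal M}\cap P_{\mathcal K}\subseteq P$.

One *round* of cuts adds to a rational polytope $Q$ all inequalities $cx\le\lfloor\max_{y\in Q}cy\rfloor$ with $c$ integer. The result of $t$ rounds is $Q^{(t)}$. The *Chvátal rank* of $Q$ is the least $t$ for which $Q^{(t)}$ is the integer hull of $Q$. The operation preserves inclusion, so the rank of $P_{\mathcal M}\cap P_{\mathcal K}$ is at most that of $P$.

The source paper [S] obtains a family of cuts for $P_{\mathcal L}$, several of them by adding matroid and knapsack inequalities and rounding. It does not reach a complete description. We ask how often the rounding must be repeated to reach one. For one knapsack and at most $n$ elements, the worst-case rank is as follows, both for $P$ and for $P_{\mathcal M}\cap P_{\mathcal K}$.

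| Largest weight | Worst-case rank | Proof |
|---|---|---|
| $\Delta=1$ | $0$ | matroid intersection |
| $\Delta=2$ | $1$ | Section 5 |
| fixed $\Delta\ge3$ | $\Theta(\log\log n)$ | Theorems 3.8 and 4.4 |

The upper bound holds for all fixed $m$ and $\Delta$. It passes to faces, so it also covers bases and equality constraints. Its constant grows very quickly with $m$ and $\Delta$. It bounds the number of rounds, not the number of cuts.

For arbitrary polytopes in the unit cube, the worst-case rank is $\Theta(n^2)$ [6, 10]. Conditions on a $0/1$ set that force bounded rank are given in [2]. We know of no earlier sublinear bound for general matroids with bounded weights.

Our upper bound follows Eisenbrand and Schulz [8] in deriving an inequality from coarser versions of itself. They gain one binary digit of the coefficients per stage. Here boundedly many differences of coefficients control the inequality, and Diophantine approximation of these differences is much faster. The lower bound follows a point along a ray, as in [4], and uses the link between rank and Diophantine approximation found in [10].

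We write $u(X)=\sum_{e\in X}u_e$. The norm $\|\cdot\|$ is the maximum norm, and logarithms have base two. An *exchange at a base* $B$ is a pair $(e,f)$ with $e\in B$, $f\notin B$ and $B-e+f$ a base. If the elements are coloured, the *profile* of a vector lists its sums over the colour classes. We use the following known facts.

**(F1)** A point of $P_{\mathcal M}$ with integer profile is a convex combination of independent sets with that profile. This follows from Edmonds' matroid intersection theorem [12, Ch. 41].

**(F2)** For bases $B,B'$, the sets $B\setminus B'$ and $B'\setminus B$ can be matched by exchanges at $B$. For each $e\in B\setminus B'$ there is $f\in B'\setminus B$ such that both $B-e+f$ and $B'-f+e$ are bases. A base maximizes $u$ exactly when $u_e\ge u_f$ for all its exchanges. Adjacent vertices of the base polytope differ by an exchange [12, Ch. 39–40].

**(F3)** A rational polytope in $\mathbb R^d$ without integer points has rank at most a number $\varphi(d)$ depending only on $d$ [5]. If $F$ is a face of a rational polytope $Q$, then $F^{(t)}=F\cap Q^{(t)}$ [11, Ch. 23].

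## 2 Descents of integer vectors

This section contains the arithmetic part of the upper bound. Its implied constants depend on the dimension $p$.

**2.1** A *step* goes from $\beta\in\mathbb R^p_+$ to $\beta'$ if $0\le\beta'\le\beta$ and, for some real $s>0$,
$$\beta\in s\mathbb Z^p,\qquad\|\beta-\beta'\|\le s.$$
We call $s$ the *mesh*. A *descent* is a sequence of steps. Descents are preserved by positive scaling. Let $S_p(T)$ be the least number such that every $k\in\mathbb Z^p_+$ with $\|k\|\le T$ descends to $0$ in at most that many steps. The *spread* of a non-zero non-negative vector is the ratio of its largest entry to its smallest non-zero entry.

We record three observations.

(a) If $\beta\in s\mathbb Z^p$, $0\le\beta'\le\beta$ and $\|\beta-\beta'\|\le Ks$ for a positive integer $K$, then $K$ steps of mesh $s$ lead from $\beta$ to $\beta'$.

(b) In a descent from a non-zero integer vector $k$ to $0$, all meshes may be taken in $[1,\|k\|]$ without increasing the length. By (a), a run of meshes below $1$ can be redone together with the preceding step, using that step's mesh. An initial run can use mesh $1$.

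(c) Suppose $k,k'\in\mathbb Z^p_+$, the spread of $k'$ is at most $\tau$, and $\|k-h_0k'\|\le\eta$. Put $h=\min\{k_j/k'_j:k'_j>0\}$ and $r=k-hk'$. Then $r\ge0$, $r$ has a zero entry, and
$$h\ge h_0-\eta,\qquad\|r\|\le2\tau\eta.$$
Indeed, $h_0-h$ is at most $\eta$ divided by the smallest non-zero entry of $k'$.

For $\xi\in\mathbb R^p$ and an integer $g\ge1$, call an integer $i$ *$g$-good* if, for some real $Q\in(2^{i-1},2^i]$, the vector $Q\xi$ is within $2^{-g}$ of $\mathbb Z^p$. The first lemma is a form of Dirichlet's pigeonhole argument.

**Lemma 2.2** At most $pg$ integers are not $g$-good.

*Proof:* For $y\in\mathbb R^p$, let $U_i(y)$ be the set of $Q\in[0,2^i]$ for which $Q\xi-y$ is within $2^{-g-1}$ of $\mathbb Z^p$. Let $\psi_i$ be the supremum over $y$ of its measure, divided by $2^i$. Averaging over $y$ gives $2^{-pg}\le\psi_i\le1$. Halving the interval gives $\psi_i\le\psi_{i-1}$.

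If $i$ is not $g$-good, any two points of $U_i(y)$ differ by at most $2^{i-1}$. Hence $\psi_i\le\psi_{i-1}/2$, which can happen at most $pg$ times. □

The next lemma removes a remainder by a descent in lower dimension.

**Lemma 2.3** Let $k,k'\in\mathbb Z^p_+$ and $h>0$, and suppose that $r=k-hk'\ge0$ has a zero entry. Let $J\ge2$ and $N\ge1$ be integers with $\|r\|\le h/J$ and $\|r\|\le J^N$. Then $k$ descends to $hk'$ in at most $2(N+1)S_{p-1}(\|k\|)+2$ steps.

*Proof:* If $\lfloor r\rfloor=0$, one step suffices. Otherwise take a descent from $\lfloor r\rfloor$ to $0$ of length at most $S_{p-1}(\|k\|)$, with meshes in $[1,\|r\|]$. List each non-zero point, of mesh $s$ say, $N+1$ times, with meshes $s/J^N,\dots,s/J,s$.

This gives points $r^i\in s_i\mathbb Z^p$ for $1\le i\le L$. Put $r^0=r$, $s_0=1$ and $r^{L+1}=0$. Then $0\le r^i-r^{i+1}\le s_i$ in each coordinate, and $s_i\le Js_{i-1}$.

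Put $t_0=1$. For $1\le i\le L$, let $t_i$ be the largest number at most $t_{i-1}$ for which $h/(t_is_i)$ is a positive integer. Then $1/t_i-1/t_{i-1}\le s_i/h$, and so $t_{i-1}-t_i\le t_{i-1}s_i/h$.

The point $\beta^i=hk'+t_ir^i$ lies in $t_is_i\mathbb Z^p$, and $\beta^0=k$. In each coordinate,
$$0\le\beta^{i-1}-\beta^i\le t_{i-1}s_{i-1}+t_{i-1}s_i\|r\|/h\le2t_{i-1}s_{i-1}.$$
By (a), each of these moves takes two steps. One further step leads from $\beta^L$ to $hk'$. □

**Lemma 2.4** Fix $p\ge2$ and $\theta$. If $k\in\mathbb Z^p$ is positive, has spread $\rho$, and satisfies $\|k\|\le(2\rho)^\theta$, then $k$ descends to $0$ in $O_\theta(S_{p-1}(\|k\|))$ steps.

*Proof:* We may assume that $\rho$ is large, since otherwise $\|k\|$ is bounded. Put $\nu=2p+3$ and $\xi=k/\|k\|$. Consider the $p$ disjoint intervals $(\tau,\tau^\nu)$ with $\tau=\rho^{\nu^{-i}}$, $1\le i\le p$. The numbers $1/\xi_j$ include $1$ and $\rho$, so one interval contains none of them. Fix its left end $\tau$, which is also large.

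Lemma 2.2, with $g=\lceil2\log\tau\rceil$, gives $Q\in[\tau,\tau^{2p+2}]$ and an integer vector $k'$ with $\|Q\xi-k'\|\le\tau^{-2}$. Entries with $\xi_j\le\tau^{-\nu}$ give $k'_j=0$, and there is at least one of them. All other entries satisfy $1\le Q/\tau\le Q\xi_j\le Q$. Thus $k'$ has spread at most $3\tau$, and $\|k'\|\le\tau^\nu\le\|k\|$.

Apply (c) with $h_0=\|k\|/Q$ and $\eta=h_0\tau^{-2}$. It gives $h\ge h_0/2$ and $\|r\|\le12h/\tau$. Since $\|r\|\le(2\rho)^\theta$, Lemma 2.3 applies with $J=\lfloor\tau/12\rfloor$ and bounded $N$. Finally, $hk'$ descends to $0$ in $S_{p-1}(\|k\|)$ steps, because $k'$ has a zero entry. □

**Theorem 2.5** For fixed $p$ and $T\ge4$, we have $S_p(T)=O(\log\log T)$.

*Proof:* Clearly $S_1(T)=1$. We show that $S_p(T)=O(S_{p-1}(T)+\log\log T)$ for $p\ge2$. It suffices to treat a positive vector $k$ with $\|k\|=T\ge4$. Let $\rho$ be its spread, and put
$$\xi=k/T,\qquad\ell=\lceil\log T\rceil,\qquad g=2\lceil\log(64\rho)\rceil.$$
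We say *good* for $g$-good. Let $i_0$ be the least good integer that is at least $1+\log\rho$. By Lemma 2.2, $2^{i_0}\le(2\rho)^{O(1)}$. If $i_0\ge\ell$, Lemma 2.4 finishes the proof, so assume $i_0<\ell$.

For good $i\in[i_0,\ell]$, let $g_i$ be the largest integer at most $g+2\ell$ for which $i$ is $g_i$-good. Choose $Q_i\in(2^{i-1},2^i]$ and an integer vector $k^i$ with $\|Q_i\xi-k^i\|\le2^{-g_i}$, taking $Q_\ell=T$ and $k^\ell=k$. Each $k^i$ is positive, has norm at most $T$, and has spread between $\rho/3$ and $3\rho$.

For good $i<j$, apply (c) to $k^j$ and $k^i$, with $h_0=Q_j/Q_i\in[1,2^{j-i+1}]$ and $\eta=2^{-g}+h_02^{-g_i}$. We get $h\ge h_0/2$ and $\|r\|\le6\rho\eta$. There are two useful cases.

- *Fast move.* If $j-i\le g_i/2$, then $\eta\le3\cdot2^{-g/2}$, so $\|r\|\le1$. One step leads from $k^j$ to $hk^i$.
- *Slow move.* If $j-i\le(p+1)g$, put $J=2^{g/2}$. Since $\|r\|\le12\rho h_02^{-g}$, we have $\|r\|\le h/J$ and $\|r\|\le J^{2p+3}$. By Lemma 2.3, $O(S_{p-1}(T))$ steps lead from $k^j$ to $hk^i$.

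We advance an integer $x$ from $i_0$, in stages, until $x\ge\ell$. A stage replaces $x$ by $x'=\max(y,x+g)$, where
$$y=\max\{i+\lfloor g_i/2\rfloor:i_0\le i\le x,\ i\text{ good}\}.$$
From each good $j\in(x,x']$ with $j\le\ell$, there is a move to a good index in $[i_0,x]$. It is fast if $x'=y$. Otherwise a slow move works, since the largest good index at most $x$ is at least $x-pg$.

To count the stages, disregard the last one. Fix $v\in\{g,2g,4g,\dots\}$ and consider the stages with $v\le x'-x<2v$. In such a stage, a good index $i\ge i_0$ in $(x-v,x]$ has $g_i<6v$. It also has $g_i<g+2\ell$, because $y<\ell$. So no integer $i\ge i_0$ in this window is $6v$-good.

The windows for a fixed $v$ are disjoint, and all but the first lie above $i_0$. Lemma 2.2 therefore allows at most $6p+1$ such stages. There are $O(\log\ell)$ values of $v$, and slow moves occur only with $v=g$.

Thus $k$ descends to a multiple of $k^{i_0}$ by $O(\log\ell)$ fast moves and $O(1)$ slow moves. Lemma 2.4 applies to $k^{i_0}$. □

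## 3 Valid inequalities of small rank

In this section, "bounded" means bounded in terms of $m$ and $\Delta$. Two elements have the same colour when their columns in the constraint matrix are equal.

The first lemma is the usual argument of emptying one face at a time [1, 8], carried out in the space of profiles.

**Lemma 3.1** Let $\ell$ be an affine function with integer coefficients, and let $\gamma$ and $K\ge0$ be integers. If $\ell\ge\gamma$ on $P_{\mathcal L}$ and $\ell\ge\gamma-K$ on $P^{(t)}$, then $\ell\ge\gamma$ holds after $O(K)$ further rounds. If $P_{\mathcal L}$ is empty, $P$ has bounded rank.

*Proof:* Let $\pi$ be the profile map into $\mathbb R^d$, where $d\le(2\Delta+1)^m$. By (F1), every point of $P$ with integer profile lies in $P_{\mathcal L}$. Since $\pi$ is an integer linear map, $\pi(F^{(j)})\subseteq(\pi F)^{(j)}$ for every rational polytope $F$. By (F3), a rational polytope $F\subseteq P$ that misses $P_{\mathcal L}$ is therefore empty after $\varphi(d)$ rounds. This proves the last assertion.

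For $K\ge1$, apply this to the face $\ell=\gamma-K$ of $P^{(t)}$. After $\varphi(d)$ rounds we have $\ell>\gamma-K$, and one more round gives $\ell\ge\gamma-K+1$. Repeat. □

We next need proximity in the presence of an objective. Eisenbrand, Rohwedder and Węgrzycki [7] prove it without an objective, by averaging large monochromatic exchanges. We use their method and choose the exchanges so that they improve the objective. A related theorem for forbidden group labels appears in [9].

**Lemma 3.2** For all $m,\Delta,L$ there is $D$ with the following property, for every matroid. Let $B_0$ be a base maximizing $u$, and suppose $\|y-A\chi^{B_0}\|\le L$. If some base satisfies $A\chi^B=y$, then a $u$-best such base can be chosen with $|B\setminus B_0|\le D$.

*Proof:* Perturb $u$ slightly so that $B_0$ remains optimal and distinct sets have distinct values. Let $B$ be the best base with $A\chi^B=y$. Call a base $B'$ *leading* if it is the best base between $B\cap B'$ and $B\cup B'$. Then $B_0$ is leading, and every leading base other than $B$ is better than $B$.

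A leading base $B'$ can be reduced in two ways.

1. For $X\subseteq B\setminus B'$, there is a leading base $B''$ with $B\setminus B''=X$ and $B''\setminus B\subseteq B'\setminus B$.
2. For $Y\subseteq B'\setminus B$, there is a leading base $B''$ with $B''\setminus B=Y$ and $B\setminus B''\subseteq B\setminus B'$.

To see this, work in the minor $(M|(B\cup B'))/(B\cap B')$, whose greedy base is $B'\setminus B$. For (1), take the best base between $B\setminus X$ and $B\cup B'$. Elements rejected by the greedy algorithm stay rejected when other elements are contracted, so this base avoids $X$. For (2), take the best base between $B\cap B'$ and $B\cup Y$. Accepted elements stay accepted under deletion, so this base contains $Y$.

There are only finitely many sets $V$ of integer vectors in $[-2\Delta,2\Delta]^m$. By Gordan's theorem, there is a bounded integer $K\ge1$ such that each of them has one of the following:

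- non-negative integers $n_v$ with $\sum n_vv=0$ and $1\le\sum n_v\le K$;
- an integer vector $\lambda$ with $\|\lambda\|_1\le K$ and $\lambda v<0$ for all $v\in V$.

Let $V$ consist of the differences $v''-v'$ for which some leading base replaces $K$ elements of $B$ with column $v'$ by $K$ elements with column $v''$.

In the first case, put $K'=\sum n_v$. By (1), each $v\in V$ is realized by a leading base $B_v$ that replaces exactly $K'$ elements. The point $x=\sum(n_v/K')\chi^{B_v}$ has integer profile, satisfies $Ax=y$, and has $ux>u(B)$. This contradicts (F1) and the choice of $B$.

So the second case holds. Put $h_e=\lambda A_e\in[-H,H]$, where $H=K\Delta$. Then
$$\sum_{j=-H}^{H}\Big(|\{e\in B\setminus B_0:h_e\le j\}|-|\{f\in B_0\setminus B:h_f<j\}|\Big)=|B\setminus B_0|+h(B_0)-h(B).$$
Let $d$ be the number of colours. If $|B\setminus B_0|\ge KL+(2H+1)d^2K$, some summand is at least $d^2K$.

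For that $j$, apply (1) to $B_0$, removing all $e\in B\setminus B_0$ with $h_e\le j$. At least $d^2K$ of the added elements have $h_f\ge j$. By (2), keep only $dK$ of these, all of one colour. By (1), remove only $K$ elements, all of one colour. This gives $v\in V$ with $\lambda v\ge0$, a contradiction. □

**3.3** From now on assume $P_{\mathcal L}\ne\emptyset$. We pass to bases and equations. The added elements serve only in the analysis, and all cuts are made in $\mathbb R^E$.

Discard the redundant rows with $b_i>n\Delta$, and put $L=2n\Delta$. Add to $M$ a block of $n$ coloops with zero columns, and truncate to rank $n$. For each row $i$, take the direct sum with a uniform matroid of rank $L$ on two blocks of $L$ elements. The first block has the $i$th unit vector as its column, and the second has column zero. Call the resulting ground set $\hat E$ and the matrix $\hat A$, so $|\hat E|=O(n)$.

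A base is *feasible* if $\hat A\chi^B=b$. The intersections of feasible bases with $E$ are exactly the members of $\mathcal L$.

Extend $x\in P$ to $\hat x$ by the value $1-x(E)/n$ on the first block, and by $(b_i-A_ix)/L$ and $1-(b_i-A_ix)/L$ on the blocks of row $i$. Then $\hat x$ is in the base polytope and $\hat A\hat x=b$.

Fix $c\in\mathbb R^E$, extended by zeros. Let $x^*$ be a vertex maximizing $c$ over the base polytope intersected with $\hat Ax=b$. By duality, $x^*$ maximizes some $w=c-\lambda\hat A$ over the whole base polytope. The smallest face containing $x^*$ has dimension at most $m$, so by (F2) at most $2m$ coordinates vary on it. Choose a vertex $B_0$ of this face. Then $B_0$ maximizes $w$, and
$$\|\hat A\chi^{B_0}-b\|\le2m\Delta.$$

Define
$$\mathcal W=\{u\in\mathbb R^{\hat E}:u_e\ge u_f\text{ whenever }w_e\ge w_f\},\qquad\ell_u(x)=u(B_0)-u\hat x.$$
Every $u\in\mathcal W$ is maximized by $B_0$, so $\ell_u\ge0$ on $P$. Like $w$, it is constant on each added block. Hence, for integer $u\in\mathcal W$, the affine function $\ell_u$ has integer coefficients. Also $\ell_u(\chi^{B\cap E})=u(B_0)-u(B)$ for every feasible base $B$.

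An exchange $(e,f)$ is *improving* if $w_e<w_f$. Its *interval* is then $[w_e,w_f]$.

**Lemma 3.4** Fix a base $B$ and colours $i,j$. Among the intervals of improving exchanges at $B$ from colour $i$ to colour $j$, at most $|B_0\setminus B|$ are maximal under inclusion.

*Proof:* Choose one exchange $(e_t,f_t)$ for each maximal interval, $1\le t\le N$. Order them so that both endpoints increase strictly. For $s<t$, the pair $(e_s,f_t)$ is not an exchange, by maximality. The fundamental circuit of $f_t$ thus shows that $e_t$ is spanned by $f_t$ together with $B\setminus\{e_1,\dots,e_t\}$.

Since $B_0$ is optimal, $f_t$ is spanned by the elements of $B_0$ whose $w$-value is at least $w_{f_t}$. None of $e_1,\dots,e_t$ is among them. Hence $e_t$ is spanned by $(B\cup B_0)\setminus\{e_1,\dots,e_t\}$.

Deleting $e_1,\dots,e_N$ in turn from $B\cup B_0$ therefore leaves a spanning set. So $|B\cup B_0|-N\ge|B|$. □

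We can now describe the loss of feasible bases by boundedly many numbers.

**Lemma 3.5** There are bounded integers $p$ and $C\ge1$, non-empty families $\Pi_1,\dots,\Pi_p$ of pairs $(e,f)$ with $w_e\ge w_f$, and a function $G$ on $\mathbb R^p$ with the following properties. The function $G$ is a minimum of linear forms with integer coefficients in $[-C,C]$. Putting
$$\alpha_j(u)=\min_{(e,f)\in\Pi_j}(u_e-u_f),$$
the inequality
$$\ell_u(x)\ge G(\alpha(u))\tag{1}$$
is valid for $P_{\mathcal L}$ for every $u\in\mathcal W$. For $u=w$ it is tight at some vertex of $P_{\mathcal L}$.

*Proof:* By Lemma 3.2, there is a bounded $D$ such that every $u\in\mathcal W$ has a best feasible base with $|B\setminus B_0|\le D$. Let $Z$ be the set of profiles of feasible bases within this distance. Its size is bounded.

For $z\in Z$, choose a $w$-best base $B_z$ of profile $z$. Lemma 3.2, applied to the matrix of the profile map, lets us take $|B_z\setminus B_0|\le D'$ with $D'$ bounded.

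We record the exchanges at $B_z$ by their colours, as in the condensed exchange graph of [3]. For each $z$, introduce the following families.

(i) Match $B_0\setminus B_z$ to $B_z\setminus B_0$ by exchanges at $B_0$, and make each pair a singleton family. Let $L_z(\alpha)$ be the sum of their coordinates. Thus $L_z(\alpha(u))=u(B_0)-u(B_z)$.

(ii) Suppose $B_z$ has exchanges from colour $i$ to colour $j$, none of them improving. Make them one family, and let $\mu^z_{ij}(\alpha)$ be its coordinate.

(iii) Suppose some exchange at $B_z$ from $i$ to $j$ is improving. For each maximal interval, choose an exchange $(e,f)$ and introduce the singleton $\{(f,e)\}$. Let $\mu^z_{ij}(\alpha)$ be minus the largest of these coordinates.

By Lemma 3.4, the number of families is bounded. For $u\in\mathcal W$, every exchange $(e,f)$ at $B_z$ from $i$ to $j$ satisfies
$$u_e-u_f\ge\mu^z_{ij}(\alpha(u)),\tag{2}$$
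and some such exchange attains equality. In case (iii), this holds because $u$ respects the order of $w$, and hence the inclusions between intervals.

Call a list of colour pairs *balanced* if each colour occurs equally often in the first and second positions. Define
$$G(\alpha)=\min\Big\{L_z(\alpha)+\sum_{(i,j)\in\Gamma}\mu^z_{ij}(\alpha)\Big\}.$$
The minimum is over $z\in Z$ and balanced lists $\Gamma$ of at most $D+D'$ pairs for which $\mu^z_{ij}$ is defined. The empty list is allowed. This function has the required form.

Given $u\in\mathcal W$, take a best feasible base $B$ within distance $D$ of $B_0$, and let $z$ be its profile. Match $B_z\setminus B$ to $B\setminus B_z$ by exchanges at $B_z$. Their colours form a balanced list of at most $D+D'$ pairs. By (2), $u(B_0)-u(B)\ge G(\alpha(u))$, which proves (1).

For $u=w$, no balanced list has a negative sum. Otherwise, choose exchanges attaining equality in (2) and average the bases $B_z-e+f$. The average has profile $z$ and a larger value than $B_z$, contrary to (F1). Hence $G(\alpha(w))=\min_z(w(B_0)-w(B_z))$, and each $B_z$ is feasible. □

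**3.6** For $\beta\in\mathbb R^p_+$, let $\Sigma(\beta)$ be the system
$$\ell_u(x)\ \ge\ G(\beta)-C\sum_{j=1}^p(\alpha_j(u)-\beta_j)\qquad\text{for all }u\in\mathcal W\text{ with }\alpha(u)\ge\beta.\tag{3}$$
The right side is at most $G(\alpha(u))$, so the system is valid for $P_{\mathcal L}$. Scaling $\beta$ by a positive number gives an equivalent system. The system $\Sigma(0)$ already holds on $P$.

**Lemma 3.7** Suppose there is a step from $\beta$ to $\beta'$, and $\Sigma(\beta')$ holds on $P^{(t)}$. Then $\Sigma(\beta)$ holds after a bounded number of further rounds.

*Proof:* Scale so that the mesh is $1$. Then $\beta$ is integer and $\|\beta-\beta'\|\le1$.

First let $u\in\mathcal W$ be integer, with $\alpha(u)\ge\beta$. Inequality (3) has integer data. Since $\alpha(u)\ge\beta'$, the system $\Sigma(\beta')$ contains an inequality with the same left side, whose right side is smaller by at most $2Cp$. Lemma 3.1 gives (3) after a bounded number of rounds, simultaneously for all such $u$.

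For real $u$, put $u^\theta_e=\lfloor u_e+\theta\rfloor$, with $\theta$ uniform in $[0,1)$. Then $u^\theta\in\mathcal W$, and $\alpha(u^\theta)\ge\beta$ because $\beta$ is integer. The mean of $u^\theta$ is $u$. By concavity, the mean of $\alpha_j(u^\theta)$ is at most $\alpha_j(u)$. Averaging (3) over $\theta$ therefore gives (3) for $u$. □

These lemmas yield the upper bound.

**Theorem 3.8** For all $m$ and $\Delta$ there is a constant $C_{m,\Delta}$ with the following property. For every matroid on $n\ge4$ elements, every integer matrix $A$ with $m$ rows and entries in $[-\Delta,\Delta]$, and every integer $b$, the polytope $\{x\in P_{\mathcal M}:Ax\le b\}$ has Chvátal rank at most
$$C_{m,\Delta}\log\log n.$$

*Proof:* Lemma 3.1 covers the case $P_{\mathcal L}=\emptyset$. Otherwise fix $c$ as in 3.3. Since $w\hat x=cx-\lambda b$, inequality (1) for $u=w$ is exactly $cx\le\max_{P_{\mathcal L}}c$.

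We first reduce to integer vectors of polynomial size. Let $g^*$ be a linear form attaining the minimum $G(\alpha(w))$. Consider the cone of pairs $(u,\beta)$ satisfying:

- $u\in\mathcal W$;
- $u_e-u_f\ge\beta_j$ on $\Pi_j$, with equality for one fixed pair attaining $\alpha_j(w)$;
- $g^*(\beta)\le g(\beta)$ for every form $g$ in the definition of $G$.

This cone contains $(w,\alpha(w))$. On it, $\beta=\alpha(u)$ and $G(\beta)=g^*(\beta)$, so both sides of (1) are linear in $(u,\beta)$.

The entries of its constraint matrix have absolute value at most $2C$. Without the $p$ columns of $\beta$, each row has at most one $1$, at most one $-1$, and zeros elsewhere. That part is totally unimodular. Expanding along the other columns bounds all subdeterminants by
$$T=\big(2C(|\hat E|+p)\big)^p=n^{O(1)}.$$
By Cramer's rule, the cone is generated by integer vectors of norm at most $T$. It suffices to derive (1) for each generator $(u,\beta)$.

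By Theorem 2.5, $\beta$ descends to $0$ in $O(\log\log n)$ steps. Start with $\Sigma(0)$ and apply Lemma 3.7 along this descent in reverse. After $O(\log\log n)$ rounds we have $\Sigma(\beta)$, which contains (1) because $\alpha(u)=\beta$.

The bound is independent of $c$. After that many rounds, every valid inequality for $P_{\mathcal L}$ holds. □

## 4 Inequalities of large rank for $P_{\mathcal L}$

We now show that the order in Theorem 3.8 is best possible. Implied constants in this section are absolute, and $n$ is sufficiently large.

**Example 4.1** Let $p>q$ be consecutive Fibonacci numbers. Take a wheel whose rim consists of two directed paths with the same start and end, of $2p$ and $2q$ edges. Let $M$ be its graphic matroid, so $n=4(p+q)$.

Along the first path, give the spokes the weights $0,2,0,2,\dots,0$. Along the second, give them $0,3,0,3,\dots,0$. Each rim edge has the weight of the spoke at its head. Let $B_0$ be the set of spokes, and put $b=a(B_0)+1$.

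A rim edge takes part in two exchanges at $B_0$. Its *head exchange* removes the spoke at its head and preserves weight. Its *tail exchange* removes the spoke at its tail and changes the weight by some $j\in\{2,-2,3,-3\}$. Let $F_j$ be the set of rim edges with change $j$. Exchanges on pairwise vertex-disjoint rim edges can be performed together.

We define a random spanning tree $I$ of weight $b$. Choose one of four patterns uniformly: tail exchanges with changes $(3,-2)$ or $(-3,2,2)$, each with or without one additional head exchange. Realize the pattern by a uniformly chosen tuple of pairwise vertex-disjoint rim edges. Let $v\in P_{\mathcal L}$ be the mean of $\chi^I$.

Let $t_j$ and $h_j$ be the averages over $F_j$ of the changes that tail and head exchanges make to $\chi^{B_0}$. Put
$$x^\circ=\chi^{B_0}+\tfrac12(t_2+h_2+h_3),\qquad x_\delta=v+\delta(x^\circ-v).$$

**Lemma 4.2** We have $x^\circ\in P_{\mathcal M}\cap P_{\mathcal K}$, and $x_\delta\notin P_{\mathcal L}$ for $0<\delta\le1$.

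*Proof:* Both $\chi^{B_0}+t_2$ and $\chi^{B_0}+h_2+h_3$ are averages of spanning trees. Hence $x^\circ\in P_{\mathcal M}$.

Choose distinct $f,f'\in F_2$ and $f''\in F_3$ uniformly. With probability $1/2$, add $f''$ to $B_0$ and remove the head spoke of $f$. Otherwise add $f,f'$ and remove the head spoke of $f''$ and the tail spoke of $f$. Both sets have weight $b$, and the mean is $x^\circ$. Hence $x^\circ\in P_{\mathcal K}$.

Define $w$ on the spokes so that it drops by
$$0,\quad2q,\quad p-q,\quad p+q$$
along the edges of $F_2,F_{-2},F_3,F_{-3}$, respectively. This is consistent, since both paths drop by $2pq$. Give each rim edge the value of its head spoke. Head exchanges then lose nothing, and tail exchanges lose the displayed amounts.

By (F2), a spanning tree of weight $b$ differs from $B_0$ by exchanges whose weight changes sum to $1$. They include either a change $-3$, or both a change $3$ and a change $-2$. So
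$$wx\le w(B_0)-p-q$$
holds on the face of $P_{\mathcal L}$ given by $x(E)=|B_0|$ and $ax=b$. The point $x_\delta$ satisfies these two equations, but $wx_\delta=w(B_0)-(1-\delta)(p+q)$. □

**Lemma 4.3** There is an absolute constant $\kappa\in(0,1]$ with the following property. For $c\in\mathbb Z^E$, put
$$\gamma=\max_{P_{\mathcal L}}c,\qquad\sigma=\gamma-cv,\qquad\eta=c(x^\circ-v).$$
If $0<\eta\le H$ and $1\le H\le\sqrt n$, then $\sigma\ge\kappa\eta/H^2$.

*Proof:* We may assume $\sigma<1/3$. The number $\sigma$ is the mean of the non-negative quantity $\gamma-c(I)$. Let $\tau_f$ and $\zeta_f$ be the losses in $c$ caused by the tail and head exchanges of $f$. Put $\mu_j=\min_{f\in F_j}\tau_f$. All these losses are integers.

Each $\zeta_f$ is non-negative. Otherwise, with probability at least $1/3$, the pattern has no head exchange and its edges are disjoint from $f$. Adding the head exchange of $f$ would then gain at least $1$, giving $\sigma\ge1/3$.

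Fix $j$, a minimizer $f^*\in F_j$, and a position of change $j$ in one pattern. For each $f\in F_j$, with probability $\Omega(1/n)$ that position holds $f$ and the other edges are disjoint from $f^*$. Replacing $f$ by $f^*$ then gains $\tau_f-\mu_j$. Similarly, undoing a head exchange gains $\zeta_f$. Therefore
$$\sum_{f\in F_j}(\tau_f-\mu_j)=O(n\sigma),\qquad\sum_f\zeta_f=O(n\sigma).\tag{4}$$

Conditional on any pattern, the mean of $\gamma-c(I)$ is at most $4\sigma$, and each rim edge is used with probability $O(1/n)$. By (4), both $\mu_3+\mu_{-2}$ and $\mu_{-3}+2\mu_2$ equal $c(B_0)-\gamma+O(\sigma)$. Also $cx^\circ=c(B_0)-\mu_2/2+O(\sigma)$. With the integers $X=\mu_2+\mu_{-2}$ and $Y=\mu_3+\mu_{-3}$, this gives
$$2\eta=X+Y+O(\sigma).\tag{5}$$
The sum of $\tau_f-\zeta_f$ telescopes to the same value on both rim paths. By (4),
$$pX-qY=O(n\sigma).\tag{6}$$

If $X=Y=0$, then $\eta=O(\sigma)$ and we are done. Otherwise (5) and (6) give $|X|,|Y|=O(H)$. For the golden ratio $\phi$,
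$$|Y-\phi X|\,|Y+X/\phi|=|Y^2-XY-X^2|\ge1.$$
So $|Y-\phi X|=\Omega(1/H)$. Since $|p/q-\phi|\le q^{-2}$ and $H\le\sqrt n$, also $|Y-(p/q)X|=\Omega(1/H)$. Now (6) gives $\sigma=\Omega(1/H)$, which suffices because $\eta\le H$. □

**Theorem 4.4** In Example 4.1, where the matroid is graphic and the weights lie in $\{0,2,3\}$, the polytope $P_{\mathcal M}\cap P_{\mathcal K}$ has Chvátal rank at least $\log\log n-O(1)$.

*Proof:* Suppose a polytope $Q\supseteq P_{\mathcal L}$ contains $x_\delta$, where $2/\sqrt n\le\delta\le1$. Put $\delta'=\kappa\delta^2/4$. We claim that $x_{\delta'}\in Q^{(1)}$. Let $c$ be integer, with the notation of Lemma 4.3.

- If $\eta\le0$, then $cx_{\delta'}\le cv\le\gamma$.
- If $0<\eta\le2/\delta$, the lemma with $H=2/\delta$ gives $\delta'\eta\le\sigma$. Hence $cx_{\delta'}\le\gamma$.
- If $\eta>2/\delta$, then $cx_{\delta'}\le cx_\delta-1$, because $\delta'\le\delta/2$.

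In each case $cx_{\delta'}\le\lfloor\max_Qc\rfloor$, which proves the claim.

Start from $\delta_0=1$, using Lemma 4.2. The point $x_{\delta_t}$, with $\delta_t=(\kappa/4)^{2^t-1}$, survives $t$ rounds as long as $\delta_t\ge2/\sqrt n$. It is not in $P_{\mathcal L}$. □

The sizes of these wheels grow geometrically, so they give the lower bound for all large $n$ in the table of Section 1.

## 5 Cuts for weights at most two

Below weight three, a single use of the halving operation of [S] is enough. The result is close in spirit to the work of Veselov and Chirkov on bimodular programs [13].

**Theorem 5.1** Let $a\in\{0,1,2\}^E$ and let $b\ge0$ be an integer. Then $P_{\mathcal L}$ is described by the inequalities of $P$ together with the cuts
$$vx\le\Big\lfloor\tfrac12\Big(b+\max_{y\in P_{\mathcal M}}(2v-a)y\Big)\Big\rfloor,\qquad v\in\mathbb Z^E.\tag{7}$$
In particular, $P$ has rank at most one.

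*Proof:* The cuts hold on $P^{(1)}$. To show that they suffice, pass to bases by adding only the first block of 3.3, with zero weights and costs. Take an objective $c$ whose maximum over $P$ exceeds its maximum $\gamma$ over $P_{\mathcal L}$. Scale it so that the difference is $1$.

An optimal vertex of the relaxation lies inside an edge of the base polytope. The ends of this edge are bases $B_0$ and $B_1=B_0-e_0+f_0$, of weights $b-1$ and $b+1$. Thus $a_{e_0}=0$ and $a_{f_0}=2$.

Let $\lambda\ge0$ be an optimal multiplier for the knapsack constraint. Both bases maximize $w=c-\lambda a$, and $\gamma=w(B_0)+\lambda b-1$. Every base $B$ of weight at most $b$ therefore satisfies
$$w(B_0)-w(B)+\lambda(b-a(B))\ge1.\tag{8}$$
Taking $B=B_0$ gives $\lambda\ge1$.

We claim that $w_e-w_f\ge1$ for every exchange $(e,f)$ at $B_0$ with $a_f-a_e$ odd. If $a_f-a_e=1$, this is (8).

If $a_f-a_e=-1$, put $B'=B_0-e+f$. Then $B'\setminus B_1=\{e_0,f\}$ and $B_1\setminus B'=\{e,f_0\}$. Their weights are either $(0,1)$ and $(2,2)$, or $(0,0)$ and $(1,2)$. Apply the symmetric exchange of (F2) to the element of weight $1$. It gives bases of weights $b-1$ and $b$. Their losses in $w$ relative to $B_0$ are non-negative and sum to $w_e-w_f$. Applying (8) to the second base proves the claim.

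Hence $u=(w+a)/2$ satisfies $u_e-u_f\ge\lceil(a_e-a_f)/2\rceil$ for all exchanges at $B_0$. The same holds for $v_e=\lfloor u_e+\theta\rfloor$ with $0\le\theta<1$, and $v$ vanishes on the added block. So $B_0$ maximizes $2v-a$, and (7) reads $vx\le v(B_0)$.

Averaging over $\theta$ gives $(w+a)x\le w(B_0)+b-1$. Adding $\lambda-1$ times $ax\le b$ gives $cx\le\gamma$. □

This one round can be necessary, even starting from $P_{\mathcal M}\cap P_{\mathcal K}$. Take the smallest configuration of [S]: two parallel elements of weight $1$, a coloop of weight $2$, and $b=2$. The point $(\frac12,\frac12,\frac12)$ lies in both polytopes, while $x(E)\le1$ is valid for $P_{\mathcal L}$.

## References

[S] The source paper, on a family of cuts for the polyhedron of the intersection of a matroid with a knapsack problem.

[1] G. Averkov, M. Conforti, A. Del Pia, M. Di Summa and Y. Faenza. On the convergence of the affine hull of the Chvátal–Gomory closures. *SIAM J. Discrete Math.* 27 (2013).

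[2] Y. Benchetrit, S. Fiorini, T. Huynh and S. Weltge. Characterizing polytopes contained in the 0/1-cube with bounded Chvátal–Gomory rank. arXiv:1611.06593.

[3] C. Brezovec, G. Cornuéjols and F. Glover. A matroid algorithm and its application to the efficient solution of two optimization problems on graphs. *Math. Programming* 42 (1988).

[4] V. Chvátal, W. Cook and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra Appl.* 114/115 (1989).

[5] W. Cook, C. R. Coullard and Gy. Turán. On the complexity of cutting-plane proofs. *Discrete Appl. Math.* 18 (1987).

[6] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210.

[7] F. Eisenbrand, L. Rohwedder and K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747.

[8] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* 23 (2003).

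[9] S. Liu, T. Oki and C. Xu. Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798.

[10] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. arXiv:1204.4753.

[11] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[13] S. I. Veselov and A. J. Chirkov. Integer program with bimodular matrix. *Discrete Optim.* 6 (2009).
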